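# Equitable Clustering Beyond $k$-Center: Sharp Thresholds for $k$-Median and $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is $\alpha$-equitable if no point is more than $\alpha$ times as far from its assigned center as any point it regards as similar. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas introduced this notion and gave a constant-factor approximation for $k$-center when similarity has short range. We study $k$-median, $k$-means and all other $\ell_p$ objectives with integer $p$, and find that the analogous theorem is false: even a polynomial approximation factor is NP-hard. We then locate the exact thresholds at which constant factors become possible. With $2k$ centers, no fairness needs to be lost. With $\kappa k$ centers for some $\kappa<2$, the threshold for the fairness factor is $\alpha+2$. With $(1+\varepsilon)k$ centers for every $\varepsilon>0$, it is $2\alpha+1$. With only $k$ centers, we achieve fairness $O(\alpha)$. Finally, without a bound on the range of similarity, no constant relaxation of cost, fairness and number of centers is achievable, even for $k$-center.

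## 1 Introduction

In center-based clustering we select a set $S$ of centers from a point set $\mathcal C$, together with an assignment $\phi:\mathcal C\to S$. The distance $d(j,\phi(j))$ measures how well $j$ is served. When the points are people, it is natural to ask that similar people be served about equally well. Chakrabarti et al. [7] turned this request into a constraint and studied it for the $k$-center objective.

Their work leaves two basic questions. The first is whether equitable clusterings can be computed for $k$-median and $k$-means, the objectives most used in practice. The second is whether their assumption that similar points are close can be removed. We answer both.

The difficulty comes from the points near a center. If they use that center, their service may be too good for the points that compare themselves with them. They must then travel to a second center, and this obligation spreads along chains of similar points. A small change in the position of the second center can decide whether a few points travel or almost all do. The $k$-center objective barely notices this difference, whereas a sum can be dominated by it.

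### 1.1 Formal problem definitions

The input consists of $n$ points $\mathcal C$ with a rational metric $d$, an integer $k\ge2$, and a *similarity set* $\mathcal S_j\subseteq\mathcal C$ for each $j$. Several points may share a location. The sets need not be symmetric. We write $B(j,r)$ for a closed ball, and put
$$R_m=\max\{d(u,v):u\in\mathcal C,\ v\in\mathcal S_u\},$$
with $R_m=0$ if all sets are empty.

A solution $(S,\phi)$, with $S\subseteq\mathcal C$, gives $j$ the *service* $s_j=d(j,\phi(j))$. It is **$\beta$-equitable** if
$$s_u\le\beta\, s_v\qquad\text{whenever }v\in\mathcal S_u .$$
This is the per-point constraint of [7]. For a fixed integer $p\ge1$, the *cost* of the solution is
$$\|s\|=\Big(\frac1n\sum_j s_j^p\Big)^{1/p}.$$
Thus $p=1$ is $k$-median and $p=2$ is $k$-means. The limit $p=\infty$ is $k$-center.

Fix a rational $\alpha\ge2$. An $\alpha$-equitable solution with at most $k$ centers always exists, and this can fail for $\alpha<2$ [7]. Let $R^*$ be the least cost of such a solution.

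A **$(\kappa,\beta,\rho)$-algorithm** is a deterministic polynomial-time algorithm that returns a $\beta$-equitable solution with at most $\kappa k$ centers and cost at most $\rho\max\{R^*,R_m\}$. The main result of [7] is a $(1,\alpha,5)$-algorithm for $p=\infty$. Their short-range assumption implies $R_m=O(R^*)$, in which case such a guarantee is an $O(\rho)$-approximation.

### 1.2 Contributions and discussion

Our first theorem shows that the result of [7] does not extend to any finite $p$, even for the simplest form of distance-based similarity.

**Theorem 1.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\rho=n^{1/(2p+5)}$. The following hold even if $\mathcal S_j=B(j,1)$ for all $j$.*

1. *There is no $(\kappa,\beta,\rho)$-algorithm with $\kappa<2$ and $\beta<\alpha+2$.*
2. *For an absolute constant $\kappa_0>1$, there is no $(\kappa_0,\beta,\rho)$-algorithm with $\beta<2\alpha+1$.*

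Our main result is that both fairness thresholds are exact, for arbitrary similarity sets. Just beyond them, the cost factor drops from polynomial to constant.

**Theorem 1.2.** *For every $\varepsilon\in(0,1]$ there are*

1. *a $\big(1+\varepsilon,\ 2\alpha+1+\varepsilon,\ O(\alpha^2/\varepsilon^2)\big)$-algorithm;*
2. *a $\big(1.28,\ \alpha+2+\varepsilon,\ O(\alpha^2/\varepsilon^2)\big)$-algorithm;*
3. *a $\big(1,\ 35(\alpha+1),\ O(1)\big)$-algorithm.*

*The hidden constants are absolute, and in particular do not depend on $p$.*

The restriction $\kappa<2$ in Theorem 1.1 is also exact. This follows from a pointwise version of the $2k$-center result of [7], which bounds the price of fairness for all these objectives at once.

**Theorem 1.3.** *From any center set $S_0$ one can compute in polynomial time a $2$-equitable solution with at most $2|S_0|$ centers in which $s_j\le d(j,S_0)+11R_m$ for every $j$.*

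Taking for $S_0$ an $O(p)$-approximation to the unconstrained problem [13] gives a $(2,2,O(p))$-algorithm. Let $\kappa^*(\beta)$ be the infimum of all $\kappa$ for which a $(\kappa,\beta,\rho)$-algorithm exists with constant $\rho$. If $\mathrm P\neq\mathrm{NP}$, the three theorems give the following picture.

| Fairness allowed | Centers needed |
|---|---|
| $\alpha\le\beta<\alpha+2$ | $\kappa^*(\beta)=2$ |
| $\alpha+2<\beta<2\alpha+1$ | $1<\kappa^*(\beta)\le1.28$ |
| $\beta>2\alpha+1$ | $\kappa^*(\beta)=1$ |

Lastly, the term $R_m$ cannot be dropped, here or in [7].

**Theorem 1.4.** *Let $p$ be a positive integer or $\infty$, and let $\kappa,\beta,\rho\ge1$ be any constants. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $\beta$-equitable solution with at most $\kappa k$ centers and cost at most $\rho R^*$. This holds even if $|\mathcal S_j|\le1$ for all $j$.*

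We do not determine $\kappa^*$ in the middle row or at the two boundary values. We also leave open whether fairness $2\alpha+1+\varepsilon$ is possible with no extra center. Our cost constants are large and unoptimized. Theorems 1.3 and 1.4 also apply to the weaker aggregate constraint of [7], but Theorems 1.1 and 1.2 concern the per-point constraint only.

### 1.3 Related work

The closest work is [7]. We know of no earlier algorithm or hardness result for its model with finite $p$, apart from hardness inherited from unconstrained clustering.

The principle of treating similar individuals similarly is due to Dwork et al. [11]. Other clustering models based on it constrain distributions over assignments [4, 6]. A different form of individual fairness gives each point a fixed upper bound on its service [15], and admits constant-factor bicriteria algorithms for $k$-median and $k$-means [17, 18]. Such bounds never require making a point's service worse, so those methods do not apply here. Equity between the average costs of groups is studied in [1], and proportional representation in [10].

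We use several known ideas. Serving a set from two of its farthest points comes from [7]. Second-nearest centers are familiar from fault-tolerant clustering [16]. We also use the filtering step of [9], the greedy algorithm of [14], and the round-or-cut method as applied to clustering in [3, 8].

## 2 Structural limits of the problem

### 2.1 The two thresholds

Both parts of Theorem 1.1 use one construction. Let $T=\alpha+2$ for part 1 and $T=2\alpha+1$ for part 2. We may assume $\alpha\le\beta<T$. Fix a constant $\theta>0$ such that
$$2\beta\theta<1\qquad\text{and}\qquad\beta(1+\theta)<T-\theta .$$
Let $D$ be a large integer, and let $L=\alpha D-1$.

A *gadget* is a weighted graph with the following parts.

- Its *base* is a location holding $M$ points.
- Each of its *ends* is joined to the base by an edge of length $2$.
- Each of its *loops* is a path of $2D$ unit edges from an end to the base. Loops are internally disjoint, and every end has at least one. The midpoint of a loop is its *tip*.

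An instance has $N$ gadgets and some additional points called *hubs*. Each hub is joined to one or more tips by edges of length $L$. We use shortest-path distances, capped at $10\alpha D$, and set $\mathcal S_j=B(j,1)$. Hence $R_m=1$.

Let $m$ be a sufficiently large upper bound on the numbers of loops and hubs, and put $D=m^2$. If $n_0$ points lie outside the bases, put $M=n_0\lceil(\alpha+2)D\rceil^p$. Then $n\le 2NM=O(m^{2p+4})$.

**Lemma 2.1.** *Let $H$ be a set of hubs. Suppose every gadget has an end all of whose loops have their tips adjacent to $H$. Then some $\alpha$-equitable solution has $N+|H|$ centers and cost at most $3$.*

*Proof.* Open $H$ and one such end $c$ in each gadget. On each loop of $c$, assign the points strictly between $c$ and the tip to a hub of $H$ adjacent to that tip. Assign $c$ to one of these hubs as well. All these services lie in $[L,L+D]\subseteq[L,2L]$.

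Assign the rest of the gadget to $c$. These services are at least $2$, and they differ by at most $1$ between similar points. The only similar pairs with one point of each kind consist of a tip, with service $D$, and its neighbor, with service $L+1=\alpha D$. Assign hubs to their nearest centers. The solution is $\alpha$-equitable.

Base points have service $2$, and all others have service at most $(\alpha+2)D$. By the choice of $M$, the cost is at most $(2^p+1)^{1/p}\le3$. ∎

Call a loop *covered* if some center outside its gadget is at distance less than $(T-\theta)D-2$ from its tip. Call a gadget point *low* if it is at distance less than $\theta D$ from the base.

**Lemma 2.2.** *In a $\beta$-equitable solution of cost at most $3n^{1/(2p+5)}$, every gadget contains a low center. If a gadget contains only one center, then it has an end all of whose loops are covered.*

*Proof.* If one point of a base has service at least $\theta D$, then all $M$ have service at least $\theta D/\beta$. The cost is then at least $\theta D/(2\beta N)=\Omega(m)$, whereas $n^{1/(2p+5)}=o(m)$. Hence all base points are served by low centers.

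Suppose that $c$ is the only center of a gadget, so that it serves the base. Call a gadget point *exiled* if it is not served by $c$. An exiled point has service at least $L$. The point $c$ is exiled: otherwise its service is zero, and equity forces zero service throughout the gadget.

Suppose that $u$ is exiled and a similar point $v$ is not. Then
$$L\le s_u\le\beta d(v,c)\le\beta\big(1+d(u,\text{base})+\theta D\big).\tag{1}$$
For large $D$, this is impossible when $u$ is low. Thus exile spreads from every low exiled point to its neighbors. A path of low points joins $c$ either to the base or to an end $z$. The base is not exiled, so the second case holds and $z$ is exiled.

Each loop of $z$ therefore contains a pair $u,v$ satisfying (1). If $u$ is $y$ steps from the tip, then $d(u,\text{base})\le D-y+2$. The center serving $u$ is consequently within
$$y+\beta(D-y+3+\theta D)\le\beta(1+\theta)D+3\beta<(T-\theta)D-2$$
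of the tip. ∎

*Proof of Theorem 1.1, part 1.* Set Cover is NP-hard to approximate within every constant [5]. Take an instance with optimum $t$, which we may guess. Write $\kappa=2-\varepsilon$, and set $N=\lceil2t/\varepsilon\rceil$ and $k=N+t$.

Each gadget has one end and one loop for every element. Each set becomes a hub, adjacent to the tips of its elements in all gadgets. Lemma 2.1 gives $R^*\le3$, so Lemma 2.2 applies to the output of the supposed algorithm.

Since $\kappa k<2N$, some gadget has only one center, and all its loops are covered. Consider its tip for an element $e$. Other gadgets are at distance at least $2L$, and hubs of sets not containing $e$ are at distance at least $2D+L$. Both quantities are at least $(\alpha+2)D-2$. Hence an open hub contains $e$. The open hubs form a set cover of size at most $2k=O(t/\varepsilon)$, a contradiction. ∎

*Proof of Theorem 1.1, part 2.* For some $\delta>0$, Vertex Cover in cubic graphs is NP-hard to approximate within $1+\delta$ [2]. Take a cubic graph with $N$ edges and optimum $t\ge N/3$. Set $k=N+t$ and $\kappa_0=1+\delta/4$.

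Each vertex becomes a hub. An edge $e=yz$ becomes a gadget with two ends, each having one loop. These loops are named $(e,y)$ and $(e,z)$, and their tips are adjacent to $y$ and $z$ respectively. Again $R^*\le3$, and Lemma 2.2 applies.

Set aside one low center in every gadget, and map every other center to a vertex. A hub maps to itself. A center on loop $(e,y)$ maps to $y$, with either loop used for a base point. We claim that the image is a vertex cover.

This is clear for an edge whose gadget has at least two centers. For any other edge $e=yz$, some loop, say $(e,y)$, is covered. Outside the gadget, the only points at distance less than $(2\alpha+1-\theta)D-2=2L+(1-\theta)D$ from its tip are $y$, possibly $z$, and points of loops $(e',y)$ that are not low. A center at any of these was not set aside, and maps to $y$ or $z$.

The cover has size at most $\kappa_0k-N\le(1+\delta)t$, a contradiction. ∎

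### 2.2 Similarity of unbounded range

*Proof of Theorem 1.4.* Take a Set Cover instance with $N$ elements, sets numbered $1,\dots,m$, and optimum $t$. Let $k=N(t+1)$ and $Z=\lfloor\kappa k\rfloor+1$, and choose an integer $M>Z\beta^N$. We place points on $2N$ separate lines.

- Each of $N$ *main lines* has points at $M,M^2,\dots,M^m$. For each element $e$, main line $g$ also has a point $j_{e,g}$ at $0$.
- The *private line* of element $e$ has a point $o_e$ at $0$, points at $1,\dots,Z$, and a point at $M^i$ for each set $i$ containing $e$.

Points on different lines are at distance $2n\lceil\rho\rceil M^m$. In the cyclic sequence $o_e,j_{e,1},\dots,j_{e,N}$, the similarity set of each point consists of its successor. The points $1,\dots,Z$ on the private line of $e$ have similarity set $\{o_e\}$. All other sets are empty.

Given a cover of size $t$, open its points on every main line. For each $e$, choose a set $i\ni e$ of the cover, open $M^i$ on the private line, and give the whole cycle of $e$ service $M^i$. Serve all other points on their own lines. This solution is $1$-equitable, so $R^*\le M^m$.

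A solution as in the theorem therefore serves each point on its own line. On the private line of $e$, one of $1,\dots,Z$ is not a center and has positive service. Hence all points in the cycle of $e$ have positive services, within a factor $\beta^N$ of one another.

The service of $j_{e,g}$ is some $M^i$. By the choice of $M$, the service of $o_e$ must be the same $M^i$, so set $i$ contains $e$. Thus the centers on each main line contain a set cover. One of these covers has size at most $\kappa k/N\le2\kappa t$, contradicting [5]. ∎

## 3 Approximation algorithms

If there are at most $k$ distinct locations, a solution of cost zero is immediate. Otherwise $R^*\ge d_{\min}/n$, where $d_{\min}$ is the least positive distance.

Each algorithm for Theorem 1.2 takes a value $R\ge R_m$, with $R>0$. It either returns a solution whose cost is at most the claimed factor times $R$, or fails. It never fails when $R\ge R^*$. We start at $\max\{R_m,d_{\min}/n\}$ and double $R$ until we succeed, which loses a factor of at most $2$.

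Throughout, $(S^*,\phi^*)$ is an optimal $\alpha$-equitable solution with services $s^*$. The target fairness is $\beta\ge\alpha$.

### 3.1 Solving the assignment problem

Our algorithms choose *sites*, which are points at pairwise distance at least $8R$. There are three kinds.

- A **double** at $c$ opens two centers. If some $c'$ satisfies $2R<d(c,c')\le3R$, it opens $c$ and $c'$. Otherwise it opens two points of $B(c,2R)$ at maximum distance from each other, possibly the same point twice.
- A **single** at $c$ opens $c$.
- A **helper** at $c$ also opens $c$, but is treated differently in the assignment.

The centers of a double are within $3R$ of its site and within $4R$ of each other. We always open at least two centers, counted with multiplicity. Let $d_2(j)$ be the distance from $j$ to its second-nearest center.

**Lemma 3.1.** *If $v\in\mathcal S_u$, then $d_2(u)\le2d_2(v)$.*

*Proof.* We have $d_2(u)\le d_2(v)+R$, which suffices if $d_2(v)\ge R$. Otherwise the two centers $c_1,c_2$ nearest to $v$ are less than $2R$ apart. Centers of different sites are at least $2R$ apart. Hence $c_1,c_2$ are a farthest pair in $B(c,2R)$ for some double $c$, and no point has distance in $(2R,3R]$ from $c$.

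Since $d(v,c)<3R$, we have $v\in B(c,2R)$. Then $d(u,c)\le3R$, so also $u\in B(c,2R)$. Therefore $d_2(u)\le d(c_1,c_2)\le2d_2(v)$. ∎

*Proof of Theorem 1.3.* Use $R=R_m$; Lemma 3.1 also holds when this is zero. Place doubles at a maximal subset of $S_0$ with pairwise distances at least $8R$. Assign every point to its second-nearest center. The result is $2$-equitable, and $d_2(j)\le d(j,S_0)+8R+3R$. ∎

To save centers, we must use singles. A single $c$ comes with a function $h$ on $\mathcal C$. It is *valid* if every point $j$ has an open center other than $c$ within distance $h(j)$.

A set $X\subseteq\mathcal C$ is *safe* for $(c,h)$ if, whenever $v\notin X$ and $v\in\mathcal S_u$,
$$d(u,c)\le\beta d(v,c),\qquad\text{and}\qquad h(u)\le\beta d(v,c)\ \text{ if }u\in X.$$
Start from the empty set and repeatedly add a point $v$ that violates this condition. By induction, every added point belongs to every safe set. We thus compute the least safe set $X_c$. The *penalty* of the single is $\sum_{j\in X_c}h(j)^p$.

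**Lemma 3.2.** *Suppose all singles are valid and have total penalty $\Pi$. Let $Y$ be the set of single and double sites. Then we can compute a $\beta$-equitable assignment of cost at most*
$$\|d(\cdot,Y)\|+7R+(\Pi/n)^{1/p}.$$

*Proof.* Let $c(j)$ be a nearest center to $j$. If $c(j)$ is a single and $j\notin X_{c(j)}$, assign $j$ to it. In all other cases, assign $j$ to its second-nearest center. Always $s_j\le d_2(j)$.

Let $v\in\mathcal S_u$. If $s_v=d_2(v)$, Lemma 3.1 gives $s_u\le2s_v$. Otherwise $v$ is assigned to a single $c$, and $v\notin X_c$. If $c(u)=c$ and $u\in X_c$, then $s_u\le h(u)$. In every other case $s_u\le d(u,c)$. Safety gives $s_u\le\beta s_v$ either way.

For the cost, a point $j$ whose nearest center is a single $c$ with $j\in X_c$ has service at most $h(j)$. Every other point has service at most $d(j,Y)+7R$. Indeed, some non-helper center is within $d(j,Y)+3R$, and passing to the other center of a double adds at most $4R$. ∎

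The next lemma obtains safe sets from the optimal solution.

**Lemma 3.3.** *Let $c\in S^*$ be at distance at least $4R$ from all other centers of $S^*$. For $\tau\ge R$, put*
$$X=\{j:d(j,c)<\tau,\ \phi^*(j)\ne c\},\qquad t_j=\max\{s^*_j/\alpha,\ d(j,c)-R\}.$$
*If $h(j)\le\beta\min\{\tau,t_j\}$ for every $j\in X$, then $X$ is safe for $(c,h)$.*

*Proof.* Let $v\notin X$ and $v\in\mathcal S_u$. If $d(v,c)\ge R$, then $d(u,c)\le2d(v,c)$. Otherwise $\phi^*(v)=c$ and $d(u,c)<2R$. Then $c$ is the optimal center nearest to $u$, so $d(u,c)\le s_u^*\le\alpha d(v,c)$. This proves the first condition.

For the second, either $d(v,c)\ge\tau$ or $\phi^*(v)=c$. In the latter case, equity and the triangle inequality give $d(v,c)\ge t_u$. ∎

**Corollary 3.4.** *Let $c\in S^*$ be at distance at least $\delta$ from all other centers of $S^*$. Suppose $R\le\eta\delta$ with $\eta\le1/4$, and $h(j)\le d(j,c)+\lambda\delta$ for all $j$, with $\lambda\ge1$. If*
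$$\beta\ge1+(\alpha+1)\frac{\lambda+\eta}{1-\eta},$$
*then the penalty of $c$ is at most $(2\lambda)^p\sum_{j:\,d(j,c)<\delta/3}(s_j^*)^p$.*

*Proof.* Apply Lemma 3.3 with $\tau=\delta/3$, and let $j\in X$. First, $h(j)\le(1+3\lambda)\tau\le\beta\tau$. Second,
$$\delta\le d(j,c)+s_j^*\le(\alpha+1)t_j+\eta\delta,$$
so $h(j)\le t_j+(\lambda+\eta)\delta\le\beta t_j$. Thus $X$ is safe. Finally, $s_j^*\ge2\delta/3$ gives $h(j)\le2\lambda s_j^*$. ∎

For distinct optimal centers, each with its own $\delta$, the sums in Corollary 3.4 range over disjoint sets. Their penalties can therefore be added.

### 3.2 Choosing representatives

We would like to know roughly how far each point is from $S^*$. We search for this information in the polytope
$$\mathcal P=\Big\{x\in\mathbb R^{\mathcal C}:\ x_j\ge R^p\text{ for all }j,\ \ \sum_jx_j\le3nR^p\Big\}.$$
The vector we have in mind is $x_j^*=d(j,S^*)^p+R^p$.

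Call a ball *empty* if it contains no center of $S^*$. For a list $\mathcal B$ of balls with positive radii, let $E$ be the number of empty ones, and define
$$\Lambda(x)=\sum_{B(a,r)\in\mathcal B}\frac{x_a}{r^p}.$$
Clearly $E\le\Lambda(x^*)$.

**Lemma 3.5.** *Suppose a polynomial-time routine takes a rational $x\in\mathcal P$, constructs a list $\mathcal B$ and a number $q>\Lambda(x)$, and then either returns an acceptable solution or fails. Suppose it succeeds whenever $R\ge R^*$ and $E<q$. Then, for $R\ge R^*$, an acceptable solution can be found in polynomial time.*

*Proof.* The cube $x^*+[0,R^p]^{\mathcal C}$ lies in $\mathcal P$. If the routine fails at $x$, then $E\ge q$. The inequality $\Lambda\ge q$ then holds on the entire cube and is violated by $x$. A point outside $\mathcal P$ is separated from the cube by a defining inequality.

Run the ellipsoid method [12] with these separating inequalities. After polynomially many failures, it would enclose the cube in an ellipsoid of volume less than $R^{pn}$, which is impossible. ∎

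For an arbitrary guess $R$, we stop after that number of iterations.

All three routines begin with the same filtering step, with a parameter $K$. Scan the points by nondecreasing $x_j$. If an existing *representative* is within distance $Kx_j^{1/p}$ of $j$, call it $\sigma(j)$. Otherwise make $j$ a representative and put $\sigma(j)=j$. Let $A$ be the set of representatives, and let $g_a$ be the distance from $a\in A$ to the nearest other representative.

**Observation 3.6.** *We have $x_{\sigma(j)}\le x_j$ for every $j$, and $g_a>Kx_a^{1/p}\ge KR$ for every $a\in A$. Moreover, $\|d(\cdot,\sigma(\cdot))\|\le3KR$.*

If $|A|=1$, one double gives cost $O(KR)$ with $2\le k$ centers, and we are done. From now on $|A|\ge2$.

### 3.3 Reaching the two thresholds

We may take $\varepsilon$ rational. Set $\eta=\varepsilon/(48\alpha)$ and $K=11/\eta^2$. Both routines in this subsection use
$$\mathcal B=\{B(a,\eta g_a):a\in A\},\qquad q=\varepsilon|A|/4.$$
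Observation 3.6 gives $\Lambda(x)\le|A|/(\eta K)<q$.

For the analysis, assume $R\ge R^*$ and $E<q$. The balls are disjoint, so $|A|-E\le k$. It follows that
$$k+2E\le(1+\varepsilon)k.\tag{2}$$

Each representative $a$ will receive either a double at $a$ or a single in $B(a,\eta g_a)$. These sites are at least $8R$ apart, and each $a$ has an open center within $\eta g_a$. However, $\eta g_a$ can be large, so we also track the distance to the chosen site. Define the *price* of a choice $c$ for $a$ to be
$$|\sigma^{-1}(a)|\,d(a,c)^p+\text{the penalty of }c,$$
which is zero for a double. By Lemma 3.2 and Observation 3.6, valid choices of total price $\Psi$ give cost at most
$$(3K+7)R+2(\Psi/n)^{1/p}.\tag{3}$$
We will also use the bound
$$\sum_j d(\sigma(j),S^*)^p\le n\big((3K+1)R\big)^p,\tag{4}$$
which follows from the triangle inequality.

*Proof of Theorem 1.2, part 1.* Let $\beta=2\alpha+1+\varepsilon$. Every single for $a$ uses the function
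$$h_a(j)=\min_{a'\in A\setminus\{a\}}\big(d(j,a')+\eta g_{a'}\big).$$
It is valid regardless of the other choices. A dynamic program over the number of centers finds the choices of least total price that use at most $(1+\varepsilon)k$ centers. We accept if this price is at most $n(4KR)^p$. By (3), the cost is then $O(KR)$. It remains to exhibit acceptable choices.

Give each center of $S^*$ to a nearest representative. If the ball $B(a,\eta g_a)$ is nonempty and $a$ receives exactly one center $c$, choose the single $c$. Otherwise choose the double. This opens at most $k+2E$ centers, which is allowed by (2).

Consider such a single, and write $g=g_a$. Any other $b\in S^*$ was given to some $a'\ne a$. Therefore
$$d(b,a')\le d(b,a),\qquad\max\{g,g_{a'}\}\le d(a,a')\le2d(b,a).\tag{5}$$
In particular, $d(b,c)\ge(1/2-\eta)g\ge4R$. We apply Lemma 3.3 with $\tau=g/3$. Let $j\in X$ and $b=\phi^*(j)$. Then
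$$s_j^*\ge(1/6-\eta)g\ge g/8,\qquad h_a(j)\le(4/3+2\eta)g\le3g/2.$$
The second bound uses the representative nearest to $a$, whose own gap is at most $g$. Hence $h_a(j)\le\beta\tau$ and $h_a(j)\le12s_j^*$.

Next, $t_j\ge g/(8\alpha)$, so
$$d(j,a)\le t_j+R+\eta g\le(1+16\alpha\eta)t_j.$$
Using (5) and $d(b,a)\le s_j^*+d(j,a)$, we obtain
$$h_a(j)\le s_j^*+(1+2\eta)d(b,a)\le\big(\alpha+(1+2\eta)(\alpha+1+16\alpha\eta)\big)t_j\le(2\alpha+1+20\alpha\eta)t_j\le\beta t_j.$$

Thus $X$ is safe. It lies within distance less than $g_a/2$ of $a$, so these sets are disjoint for different representatives. The total penalty is at most $n(12R)^p$. Each chosen single is the optimal center nearest to its representative. By (4), the total price is at most $n(4KR)^p$, and Lemma 3.5 finishes the proof. ∎

To lower the fairness factor to $\alpha+2$, we give each single a second center almost as close as its second center in $S^*$. This leads to a covering problem.

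*Proof of Theorem 1.2, part 2.* We may assume $\varepsilon\le1/3000$. Let $\beta=\alpha+2+\varepsilon$. A single $c\in B(a,\eta g_a)$ now has one of two forms.

- It is *unaided*, with $h(j)=d(j,c)+(1+2\eta)g_a$.
- It is *aided* by a point $b$ with $d(b,c)\ge8R$, with $h(j)=d(j,c)+d(c,b)+11R$.

After choosing the singles and doubles, we add the aiding points as helpers, one at a time. We skip any point at distance less than $8R$ from an existing site. If $b$ is skipped, that site differs from every single that $b$ aids, and it has a center within $11R$ of $b$. Thus all singles are valid.

*A reference solution.* Choose a double for $a$ if $B(a,\eta g_a)$ is empty or $B(a,2\eta g_a)$ contains at least two optimal centers. Otherwise let $c$ be the unique optimal center in these balls. Let $b$ be the nearest other optimal center to $c$, and put $\delta=\min\{d(c,b),g_a\}$. If there is no other center, put $\delta=g_a$. We have $\delta\ge\eta g_a\ge11R/\eta$. There are three cases.

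- If $\delta=g_a$, use $c$ unaided.
- If $\delta<g_a$ and $b\in B(a',2\eta g_{a'})$ for some representative $a'$, use $c$ unaided. Here $a'\ne a$ and $d(a,a')\le\delta+3\eta\, d(a,a')$, so $g_a\le\delta/(1-3\eta)$.
- Otherwise use $c$ aided by $b$.

In all cases $h(j)\le d(j,c)+(1+6\eta)\delta$. Corollary 3.4 applies, because
$$1+(\alpha+1)\frac{1+7\eta}{1-\eta}\le\beta.$$
The total penalty is at most $n(3R)^p$. By (4), the total price is at most $n(4KR)^p$.

Let $t$ be the number of doubles plus the number of distinct aiding points. The aiding points are optimal centers outside the disjoint balls $B(a,2\eta g_a)$. Counting optimal centers inside and outside these balls gives $|A|+t\le k+2E$.

*Computing a solution.* Form a non-metric facility location instance with clients $A$ and the following facilities:

- each possible aiding point, at opening cost $1$;
- a private facility for each $a$, representing its double, at opening cost $1$;
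- one free facility, representing the unaided form.

A connection costs $\omega=\varepsilon k/(n(4KR)^p)$ times the least price of a corresponding choice. The reference solution costs at most $F=t+\varepsilon k$.

Run the greedy algorithm, which repeatedly buys a facility and a set of unserved clients at least cost per client [14]. With $r$ clients left, this cost per client is at most $\min\{1,F/r\}$. Write $N=|A|$. If $N\le F$, the greedy cost is at most $F$. Otherwise it is at most
$$\int_0^N\min\{1,F/r\}\,dr=F+F\ln(N/F)\le F+0.279(N+F).$$
The last step uses $y\ln(1/y)-0.279y\le e^{-1.279}<0.279$ for $y>0$. By (2),
$$N+\text{greedy cost}\le1.279(1+2\varepsilon)k\le1.28k.$$

We accept whenever the left side is at most $1.28k$. This bounds the number of centers, and it bounds the total price by $1.28k/\omega$. By (3), the cost is $O(K\varepsilon^{-1/p}R)$.

To remove the factor $\varepsilon^{-1/p}$, use the constant $1/3000$ in place of $\varepsilon$ in both $\omega$ and $F$. The last display remains true, with $2\varepsilon$ replaced by $\varepsilon+1/3000$, and the cost becomes $O(KR)$. Lemma 3.5 finishes the proof. ∎

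### 3.4 Using no extra centers

The extra centers in part 1 pay for the empty balls. We now recover them by closing some cheap representatives. Closing one member of an isolated pair may save nothing, since the other member may then need a double. We therefore handle such pairs together.

Let $K=1000$ and $\beta=35(\alpha+1)$.

**Units.** When $|A|\ge3$, call $\{a,b\}\subseteq A$ a *pair* if every other representative is at distance greater than $4d(a,b)$ from both. Pairs are disjoint. The pairs and the remaining singletons are the *units*.

The *root* $a_U$ of a unit $U$ is a member with least $x$-value. Let $G_U$ be its distance to the nearest other root. Define
$$N_U=\sigma^{-1}(U),\qquad w_U=|N_U|\,G_U^p.$$
The balls $B(a_U,G_U/3)$ are disjoint. For a pair $U=\{a,b\}$ we have $g_a=g_b=d(a,b)<G_U/4$. Hence $B(a,g_a/3)$ and $B(b,g_b/3)$ are disjoint subsets of $B(a_U,G_U/3)$.

**Closed units.** If there are fewer than three units, let $P=Q=\emptyset$. Otherwise sort the units by nondecreasing $w_U$, and let $P$ be the longest prefix of total weight at most
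$$W=60\cdot30^p\,nR^p.$$
Join each unit to the two units with roots nearest to its own. Every subgraph of this graph has average degree at most $4$, so it can be greedily $5$-colored. Choose an independent set $Q\subseteq P$ with $|Q|\ge|P|/5$.

The units in $Q$ are *closed*, and the rest are *open*. The two nearest units of any closed unit are open. An open unit $V$ is *stranded* if no other open root is within $8G_V$ of $a_V$.

**Lemma 3.7.** *The stranded units can be matched to distinct closed units so that, in each match, at least one of the two units is a pair.*

*Proof.* Match a stranded unit $V$ to a nearest unit $U$, which must be closed. Every open root other than $a_V$ is farther than $7G_V$ from $a_U$. Since the two roots nearest to $a_U$ are open, $a_V$ is the unique nearest one, and all other roots are farther than $7G_V$. In particular, the matching is injective.

Suppose $U$ and $V$ are singletons. If another unit has its root at distance $\Delta>7G_V$ from $a_U$, all its members are within $\Delta/4$ of that root. They are therefore farther than $5G_V$ from $a_U$, and farther than $4G_V$ from $a_V$. This makes $\{a_U,a_V\}$ a pair, a contradiction. ∎

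**Plans.** A single *of scale $(a,G)$* is a point $c\in B(a,G/30)$ with $h(j)=d(j,c)+10.2\,G$. Each open unit $U$ chooses one of the following plans.

- (A) One double, at a member of $U$.
- (B) One single of scale $(a_U,G_U)$. This is allowed only if $U$ is not stranded.
- (C) For each member $a$, either a double at $a$ or a single of scale $(a,g_a)$. This is allowed only if $U$ is a pair.

All sites of $U$ lie in $B(a_U,G_U/3)$. Together with Observation 3.6, this shows that all sites are at least $8R$ apart.

All singles are valid. In plan (C), the other member supplies a second center. In plan (B), another open root $a_V$ is within $8G_U$. Since $G_V\le8G_U$, the plan of $V$ has a center within $2G_U+3R$ of $a_V$. That center is within $10.2\,G_U$ of the single.

The *price* of a plan with sites $Y_U$ is $\sum_{j\in N_U}d(\sigma(j),Y_U)^p$ plus its penalties. Each unit has $O(n^2)$ plans. A dynamic program finds the plans of least total price that open at most $k$ centers. We accept if this price is at most $n(10^5R)^p$.

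An accepted solution has cost $O(R)$. Indeed, each member of a closed unit $U$ is within $2G_U$ of a site of its nearest unit. The closed units therefore contribute at most $2^pW$ to $\sum_jd(\sigma(j),Y)^p$. The claim follows from Observation 3.6 and Lemma 3.2.

**The test.** Let $q=(|Q|+1)/2$. The list $\mathcal B$ contains

- the *root ball* $B(a_U,G_U/30)$ of every open unit;
- the *member ball* $B(a,g_a/30)$ of every member of a closed or stranded unit.

**Lemma 3.8.** $\Lambda(x)<q$.

*Proof.* Each term of $\Lambda(x)$ is at most $30/K=0.03$. This suffices if there are fewer than three units.

Otherwise, Lemma 3.7 shows that there are at most $4|Q|$ member balls. There are also at most $4|Q|$ open units in $P$. Together these contribute at most $|Q|/4$.

A unit $U\notin P$ has $w_U>W/(|P|+1)$, by the maximality of the prefix. Moreover, $x_{a_U}\le x_j$ for all $j\in N_U$. The remaining terms thus sum to at most
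$$\sum_{U\notin P}\frac{30^p\sum_{j\in N_U}x_j}{w_U}\le\frac{30^p\cdot3nR^p\,(|P|+1)}{W}\le\frac{5|Q|+1}{20}.$$
Hence $\Lambda(x)\le|Q|/2+1/20<q$. ∎

**Lemma 3.9.** *If $R\ge R^*$, some choice of plans has total price at most $n(10^5R)^p$ and opens at most $k-|Q|+2E$ centers.*

*Proof.* Let $m_U=|S^*\cap B(a_U,G_U/3)|$, so that $\sum_Um_U\le k$. For each open unit, use the first applicable rule.

1. If $U$ is not stranded, its root ball is nonempty and $m_U=1$, use plan (B) at that optimal center.
2. If $U$ is a singleton, use a double. If $U$ is a pair and $B(a,g_a/30)$ is empty for a member $a$, use a double at the other member.
3. Otherwise use plan (C). Give a member $a$ a double if $B(a,g_a/3)$ contains at least two optimal centers. If it contains only one, use that center as its single.

*Price.* Every member $a$ satisfies $d(a,Y_U)\le30\,d(a,S^*)$. This is immediate except for the non-root member under rule 1. That member is within $G_U/4+G_U/30$ of the chosen optimal center, and farther than $G_U/12$ from all the others, so the bound holds for it too.

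A chosen single of scale $(a,G)$ is at distance at least $\delta=0.3\,G$ from every other optimal center. Corollary 3.4 applies with $\lambda=34$ and $\eta=1/300$. Using (4), whose derivation holds for any $K$, the total price is at most
$$n(30\cdot3001R)^p+n(68R)^p\le n(10^5R)^p.$$

*Number of centers.* Rules 1 and 3 open at most $m_U$ centers. So does rule 2, with two exceptions. If the root ball is empty, it opens at most $m_U+2$. If $U$ is stranded and $m_U=1$, it opens $m_U+1$.

Let $e_U$ be the number of empty member balls of a closed or stranded unit $U$. Then $m_U\ge|U|-e_U$. An unmatched closed unit therefore saves at least $1-e_U$ centers. If a closed unit $U$ is matched to a stranded unit $V$, the saving after paying for the second exception at $V$ is
$$m_U-\mathbf 1[m_V=1]\ge1-e_U-e_V.$$
To see this, use Lemma 3.7. If $U$ is a pair, then $m_U\ge2-e_U$. If $V$ is a pair, then $m_V=1$ forces $e_V\ge1$.

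Thus each closed unit saves one center, while each empty ball of $\mathcal B$ costs at most two. ∎

*Proof of Theorem 1.2, part 3.* If $E<q$, then $2E\le|Q|$ by integrality. For $R\ge R^*$, Lemma 3.9 then shows that the dynamic program accepts. Lemmas 3.8 and 3.5 complete the proof. ∎
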